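# Worst-case optimality of resolvent algorithms for concave network resource allocation among all protocols with subexponential messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized algorithms for network resource allocation exchange points built from resolvents and weighted sums. The standard lower bounds on their numbers of rounds assume this form, or restrict each user to an oracle for its own data. We remove such restrictions. Fix any number of users and any communication schedule. We prove that a lower bound for span algorithms, given by a finite-dimensional convex instance, transfers with arbitrarily small loss to all randomized protocols in sufficiently large dimension $d$. The users may know their own data completely, compute without limit, and send messages of $e^{cd}$ bits, where $c>0$ is independent of $d$. The constants of smoothness and strong convexity are preserved. Consequently, for concave utilities and feasible sets in the unit ball, with error measured by utility loss plus disagreement, resolvent algorithms come arbitrarily close to the best worst-case error of such protocols as $d\to\infty$. The exponential order of the message length cannot be improved.

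## 1. Introduction

In a network resource allocation problem, users look for an allocation that lies in all of their feasible sets and maximizes the sum of their utilities. Each utility and each feasible set is known to its owner only. Iiduka [13] proposed a multicast algorithm for this problem in a Hilbert space. A user forms a weighted sum of the points received from its neighbors, applies its own resolvent, transmits the result, and keeps a weighted mean of its points. No description of a utility or a feasible set is ever sent.

This paper asks what is lost by communicating in that way. A user knows its own data in full. It could send Hessians, many supporting hyperplanes, or a code for its utility that has no geometric meaning. Could such messages save rounds?

The lower bounds known to us belong to three groups.

(I) References [3, 14, 15, 20, 21] bound the number of rounds of *span algorithms*, whose points are linear combinations of vectors produced by prescribed local operations.

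(II) References [17, 27, 28] allow arbitrary points, but the data can be examined only through a limited number of oracle calls.

(III) References [10, 24, 26] allow arbitrary local computation and bound the total number of bits. Bounds on rounds in this model are known for a single round [3] and for the exact solution of low-dimensional linear programs [4].

These results leave two issues.

(a) The bounds in (I) and (II) do not cover a user that exploits the explicit form of its own data.

(b) The bounds in (III) do not give the optimal rate of convergence on a given network.

We resolve both issues by a *transfer theorem* (Theorem 2.5) for convex problems of large dimension. It has the following features.

(A) It applies to every finite-dimensional hard instance for span algorithms, to any number of users, and to any schedule fixed in advance. Links may be directed or time-varying, and users may leave and return.

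(B) It preserves the constants of the function class and the number of rounds. The loss in accuracy is arbitrarily small.

(C) It allows messages whose length is exponential in the dimension.

The proof rests on three ideas. The first is to hide a randomly rotated hard instance in a private tree of decoys for each user. Random rotations come from oracle lower bounds [17, 27]. Hiding one instance among many comes from round elimination [2, 16]. The second is to merge all the decoys into one function of the original class. The property that confines span algorithms turns out to be just what this merging needs. The third is to replace an arbitrary protocol by a random process that sees only the part of the instance that a span algorithm can reach. This step is in the spirit of the lifting theorems for Boolean functions [11, 19], and it uses the product formula for transcripts as in [6].

The key contributions are (i) the transfer theorem and (ii) its consequence that the three operations of [13], with suitable coefficients, are worst-case optimal among all protocols with subexponential messages (Theorem 2.7). We also show that one vector per user and round is asymptotically optimal, including the constant, on grids and complete binary trees. Finally, we remove the span assumption from the communication bounds of [3, 15, 20] for smooth strongly convex problems.

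Section 2 gives the model and the main results. Section 3 proves the transfer theorem. Section 4 applies it to resource allocation, and Section 5 lists open questions. The Appendix collects standard facts.

## 2. Outline of results

### 2.1. The basic model

Let $I:=\{1,\dots,K\}$, $K\ge2$, be the set of users, and let $H$ be a real Hilbert space. All balls are closed and centered at the origin.

**Assumption 2.1.**

(A1) User $i$ has a continuous concave utility $\mathcal U_i\colon H\to\mathbb R$ and a nonempty closed convex set $C_i\subset H$. We call $f_i:=-\mathcal U_i$ its *cost* and $(f_i,C_i)$ its *data*.

(A2) Communication follows a fixed *schedule*. This is a finite partially ordered set $(\mathcal E,\preceq)$ of *events*, partitioned into nonempty chains $\mathcal E_1,\dots,\mathcal E_K$. The events in $\mathcal E_i$ belong to user $i$, and $q\prec p$ means that information can pass from $q$ to $p$.

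We write $i(p)$ for the owner of $p$, and put $n:=|\mathcal E|$ and $N:=\max_i|\mathcal E_i|$. For example, $N$ rounds on a connected graph $G$ form the schedule
$$\mathcal E_N(G):=I\times\{1,\dots,N\},\qquad (j,s)\preceq(i,t)\iff t-s\ge \operatorname{dist}_G(i,j).$$

**Problem 2.2.** Under Assumption 2.1, maximize $\sum_i\mathcal U_i(x)$ over $C:=\bigcap_iC_i$, where

(A3) every $C_i$ lies in the unit ball, and $C\neq\emptyset$.

The competitors of resolvent algorithms will be the following.

**Definition 2.3.** Let $H=\mathbb R^d$. In a *$b$-bit protocol*, the owner of each event $p$ produces a message $m_p\in\{0,1\}^b$ and an estimate $z_p\in\mathbb R^d$. Both are arbitrary measurable functions of its own data, a shared random seed, and the messages $(m_q)_{q\prec p}$.

Measurability in the data refers to the $\sigma$-field generated by the values $f_i(x)$ and $\operatorname{dist}(x,C_i)$. Memory and computation are unlimited. Messages are relayed free of charge, which only strengthens our lower bounds.

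### 2.2. Span algorithms and barriers

Let $P_V$ denote the orthogonal projection onto a subspace $V\subset\mathbb R^k$. We call $V$ *invariant* for a function $\varphi$ if $\varphi\circ P_V\le\varphi$. We call it invariant for a set $S$ if $P_V(S)\subset S$.

**Definition 2.4.** A *barrier* for data $(f_i,C_i)_{i\in I}$ on $\mathbb R^k$ is a family of subspaces $(V_p)_{p\in\mathcal E}$ such that $V_q\subset V_p$ whenever $q\preceq p$, and $V_p$ is invariant for $f_{i(p)}$ and $C_{i(p)}$.

A *span algorithm* starts from the origin. At each event it may form linear combinations of available vectors, apply the resolvents of the owner's cost, and project onto the owner's set, as often as it likes. By Proposition 6.1, the vectors reachable in this way form the smallest barrier. Gradients of differentiable costs do not leave a barrier either. A *hard instance for span algorithms* is one on which this barrier contains no good point.

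### 2.3. The transfer theorem

For $0\le\mu<L\le\infty$, let $\mathcal F(\mu,L)$ be the class of real-valued functions $f$ such that $f-\frac\mu2\|\cdot\|^2$ is convex and $\nabla f$ is $L$-Lipschitz. When $L=\infty$, differentiability is not required. Isometries are linear.

**Theorem 2.5.** *There is an absolute constant $c_0$ with the following property. Let $(f_i,C_i)_{i\in I}$ be data on $\mathbb R^k$ with $f_i\in\mathcal F(\mu,L)$, and let $(V_p)$ be a barrier. Let $R>0$ and $\delta\in(0,1/2]$, and suppose that*
$$d\ge\frac{c_0}{\delta^2}\Big(k+N\ln\frac{n(b+d)}{\delta}\Big).\tag{2.1}$$
*Then, for every $b$-bit protocol on $\mathbb R^d$, there are data $(\hat f_i,\hat C_i)_{i\in I}$ on $\mathbb R^d$ and an isometry $O\colon\mathbb R^k\to\mathbb R^d$ for which the following hold. Here $g_i:=f_i-\frac\mu2\|\cdot\|^2$ and $\hat g_i:=\hat f_i-\frac\mu2\|\cdot\|^2$.*

(i) *$\hat f_i\in\mathcal F(\mu,L)$, and $\hat g_i$ is $\Lambda$-Lipschitz if $g_i$ is. If $C_i$ is the whole space, is the ball of radius $R$, or lies in that ball, then the same is true of $\hat C_i$.*

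(ii) *If $\|v\|\le R$, then $\hat f_i(Ov)\le f_i(v)$. If also $v\in C_i$, then $Ov\in\hat C_i$.*

(iii) *For every $x\in\mathbb R^d$,*
$$\hat g_i(x)\ge\min\{g_i(v):\|v-O^Tx\|\le\delta R\}.$$
*If $x\in\hat C_i$, then $\operatorname{dist}(O^Tx,C_i)\le\delta R$.*

(iv) *When the protocol is run on the new data, with probability at least $1-\delta$,*
$$\operatorname{dist}(O^Tz_p,V_p)\le\delta\|z_p\|\quad\text{for all }p\in\mathcal E.$$

By (ii), the new problem has points as good as those of the old one. By (iii), a point $x$ is essentially no better for the new problem than $O^Tx$ is for the old one. By (iv), $O^Tz_p$ is essentially a point of the barrier.

For fixed $k$, $\mathcal E$ and $\delta$, Condition (2.1) holds for all large $d$ as soon as
$$b\le e^{cd},\qquad c:=\delta^2/(2c_0N).\tag{2.2}$$

### 2.4. Optimality of resolvent algorithms

Let $z_i$ be the estimate of user $i$ at its last event. For a family $v=(v_i)_{i\in I}$ with mean $\bar v$, put $\operatorname{Var}(v):=\frac1K\sum_i\|v_i-\bar v\|^2$. The error for Problem 2.2 is the utility loss plus the disagreement:
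$$\operatorname{Err}(z):=\sup_{x\in C}\frac1K\sum_i\big(\mathcal U_i(x)-\mathcal U_i(z_i)\big)+\sqrt{\operatorname{Var}(z)}.$$
We set $\operatorname{Err}(z):=\infty$ unless $z_i\in C_i$ for all $i$. Other radii in (A3), and other weights on the disagreement, reduce to this case by scaling. If the sets $C_i$ coincide and the utilities are $1$-Lipschitz, then $\operatorname{Err}(z)$ bounds the mean utility loss at $\bar z$.

The next algorithm has the form of the one in [13], with free coefficients.

**Algorithm 2.6** (Resolvent algorithm).

*Step 0.* Independently of the data, fix numbers $\alpha_p>0$, $\omega_{pq}\in\mathbb R$ $(q\prec p)$, and $\theta_p>0$ with $\sum_{p\in\mathcal E_i}\theta_p=1/K$.

*Step 1.* At event $p$, user $i=i(p)$ computes $w_p:=\sum_{q\prec p}\omega_{pq}x_q$ and transmits
$$x_p:=\operatorname*{argmax}_{x\in C_i}\Big[\mathcal U_i(x)-\frac1{2\alpha_p}\|x-w_p\|^2\Big].$$

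*Step 2.* User $i$ returns $z_i:=K\sum_{p\in\mathcal E_i}\theta_px_p$.

Call a family of vectors $\nu=(\nu_i)_{i\in I}$ *balanced* if $\sum_i\nu_i=0$ and $\frac1K\sum_i\|\nu_i\|^2\le1$. Define
$$e(\mathcal E):=\max\Big\{-\frac1K\sum_i\max_{p\in\mathcal E_i}\langle y_p,x\rangle\Big\},\tag{2.3}$$
where the vectors $x,y_p,\nu_i$ range over Euclidean spaces subject to
$$\|x\|\le1,\qquad \nu\text{ is balanced},\qquad\langle\nu_{i(p)}-y_p,\,y_q\rangle=0\quad(q\preceq p).$$
This is a semidefinite program in their Gram matrix.

**Theorem 2.7.** *Let $\mathcal E$ be a schedule and let $\varepsilon>0$.*

(i) *Algorithm 2.6 with suitable coefficients satisfies $\operatorname{Err}(z)\le e(\mathcal E)+\varepsilon$ for every instance of Problem 2.2 in every $H$. In $\mathbb R^d$, a deterministic $O(d)$-bit protocol has the same guarantee, with an implied constant depending on $\mathcal E$ and $\varepsilon$.*

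(ii) *There is $c>0$ such that, for all large $d$, every protocol with $b\le e^{cd}$ satisfies $\operatorname{Err}(z)\ge e(\mathcal E)-\varepsilon$ with probability at least $1-\varepsilon$ on some instance of Problem 2.2. Its utilities can be taken strictly concave, continuously differentiable, and $(\sqrt K+1)$-Lipschitz on the unit ball.*

**Remark 2.8.** The exponential order is sharp. Suppose that the first event of each user precedes the last event of every other user, and that the utilities are $\Lambda$-Lipschitz on the unit ball. Take an $\eta$-net of the ball with at most $(3/\eta)^d$ points. For each net point $u$, user $i$ reports whether $\operatorname{dist}(u,C_i)\le\eta$, and it reports $\mathcal U_i(u)-\mathcal U_i(0)$ to accuracy $\eta$. All users select the same best reported point among those near every set, and each projects it onto its own set. For fixed $\eta$ and $\Lambda$ this takes $e^{O(d)}$ bits, and it gives $\operatorname{Err}(z)\le(2\Lambda+3)\eta$.

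## 3. Lemmas and proof of Theorem 2.5

The proof consists of Lemmas 3.1–3.4 and a final choice of parameters. The first two lemmas build data from a tree of isometries. The last two show that messages reveal little about a leaf hidden in such a tree. See the Appendix for the Moreau envelope $e_\gamma$ and for uniform extensions of isometries.

Fix an integer $M\ge2$. For a user with events $p_1\prec\dots\prec p_s$, put
$$W_l:=V_{p_l}\quad(1\le l\le s),\qquad W_{s+1}:=\mathbb R^k.$$
A *tree* of this user is a complete $M$-ary tree with levels $1,\dots,s+1$. Each node of level $l$ is labelled by an isometry $W_l\to\mathbb R^d$ that extends the label of its parent.

A tree is *spread* if the labels $O',O''$ of any two distinct leaves satisfy
$$\|O'^TO''(\mathrm{Id}-P_{W_l})\|\le\delta,$$
where $l$ is the level of their last common ancestor. Since $O'$ and $O''$ agree on $W_l$, this implies
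$$\|O'^TO''u-P_{W_l}u\|\le\delta\operatorname{dist}(u,W_l)\qquad(u\in\mathbb R^k).\tag{3.1}$$

**Lemma 3.1.** *Let $W$ be invariant for a proper convex function $\varphi$. Then $W$ is invariant for the conjugate $\varphi^*$. If $a\ge0$ and $\psi:=\varphi-\frac a2\|\cdot\|^2$ is convex, then $W$ is also invariant for $\psi$.*

*Proof.* Put $P:=P_W$. We have
$$\varphi^*(Py)=\sup_x[\langle y,Px\rangle-\varphi(x)]\le\sup_x[\langle y,Px\rangle-\varphi(Px)]\le\varphi^*(y).$$
Next, let $\psi(x)<\infty$, so that $\psi(Px)<\infty$. For $t\in(0,1)$, put $x_t:=Px+t(x-Px)$. From $\varphi(Px)\le\varphi(x_t)$ and the convexity of $\psi$, we obtain
$$\psi(Px)\le(1-t)\psi(Px)+t\psi(x)+\tfrac a2t^2\|x-Px\|^2.$$
Subtracting $(1-t)\psi(Px)$, dividing by $t$, and letting $t\downarrow0$ gives $\psi(Px)\le\psi(x)$. □

**Lemma 3.2.** *There is a measurable map from the trees of user $i$ to data $(\hat f_i,\hat C_i)$ satisfying Theorem 2.5 (i). If the tree is spread and $O$ is the label of any leaf, then Theorem 2.5 (ii) and (iii) hold as well.*

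*Proof.* We omit the index $i$. If $L=\infty$, put $\gamma:=0$ and $h:=g$, and read $e_0$ and $\operatorname{prox}_{0h}$ as identity maps. Otherwise put
$$\gamma:=\frac1{L-\mu},\qquad h:=\Big(g^*-\frac\gamma2\|\cdot\|^2\Big)^*.$$
In both cases $h$ is proper, lower semicontinuous and convex, and $g=e_\gamma h$ (Subsection 6.1). By Lemma 3.1, every $W_l$ is invariant for $h$.

Let $O'$ run over the labels of the leaves, and define
$$\hat h(x):=\max_{O'}\ \min_{\|\zeta\|\le\delta R}h(O'^Tx+\zeta),\qquad \hat g:=e_\gamma\hat h,\qquad\hat f:=\hat g+\frac\mu2\|\cdot\|^2,$$
$$\hat C:=\{x:\operatorname{dist}(O'^Tx,C)\le\delta R\text{ for all }O'\}.$$
If $C$ lies in the ball of radius $R$, we intersect $\hat C$ with the ball of radius $R$.

(i) The function $\hat h$ is convex and lower semicontinuous, and $\hat C$ is closed and convex. Let $o$ be the label of the root. Then $O'^Tow=w$ for all $w\in W_1$ and all $O'$. By invariance, $W_1$ meets both $\operatorname{dom}h$ and $C$. Hence $\hat h$ is proper and $\hat C\ne\emptyset$. If $\gamma=0$, then $\hat h$ is real-valued. It follows that $\hat f\in\mathcal F(\mu,L)$.

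If $g$ is $\Lambda$-Lipschitz, then $\operatorname{dom}g^*$ lies in the ball of radius $\Lambda$. Thus $h$ is $\Lambda$-Lipschitz, and so are $\hat h$ and $\hat g$. The remaining assertions on $\hat C$ are immediate.

(ii) Let $\|v\|\le R$ and $u:=\operatorname{prox}_{\gamma h}(v)$. The point $\operatorname{prox}_{\gamma h}(0)$ lies in every $W_l$ by Proposition 6.1. Nonexpansivity therefore gives $\operatorname{dist}(u,W_l)\le R$. By (3.1), each $O'^TOu$ is within $\delta R$ of some $P_{W_l}u$; for the leaf labelled $O$, take $l=s+1$. Since $h(P_{W_l}u)\le h(u)$, we get $\hat h(Ou)\le h(u)$. This is the claim when $\gamma=0$. When $\gamma>0$,
$$\hat g(Ov)\le h(u)+\frac1{2\gamma}\|u-v\|^2=g(v).$$
If $v\in C$, then (3.1) puts each $O'^TOv$ within $\delta R$ of a point $P_{W_l}v\in C$. Hence $Ov\in\hat C$.

(iii) The assertion on $\hat C$, and that on $\hat g$ when $\gamma=0$, follow from the definitions. Let $\gamma>0$ and $x':=\operatorname{prox}_{\gamma\hat h}(x)$. For some $\zeta$ with $\|\zeta\|\le\delta R$,
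$$\hat g(x)\ge h(O^Tx'+\zeta)+\frac1{2\gamma}\|O^Tx-O^Tx'\|^2\ge g(O^Tx+\zeta).$$

Finally, $\hat h$ and the indicator function of $\hat C$ are jointly lower semicontinuous in the tree and the point. The infimum over $\mathbb R^d$ of a jointly lower semicontinuous function is Borel in the other variable. Thus $\hat f(x)$ and $\operatorname{dist}(x,\hat C)$ are Borel functions of the tree. □

We now make the trees random. In a *free tree*, the root has a uniform label, and the children of each node receive independent uniform extensions of its label.

To *plant* an isometry $o\colon W_l\to\mathbb R^d$, mark a uniformly chosen node of level $l$. Label it by $o$ and its ancestors by the restrictions of $o$. Every other node receives an independent uniform extension of its parent's label. We write $\pi_l(S\mid o)$ for the probability that the resulting tree, with the mark forgotten, lies in a Borel set $S$. Planting a uniform isometry produces a free tree.

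**Lemma 3.3.** *Let $l\le s$ and $r:=\pi_l(S\mid o)>0$. If $o'$ is a uniform extension of $o$ to $W_{l+1}$, then*
$$\mathbb E\,\Big|\frac{\pi_{l+1}(S\mid o')}{r}-1\Big|\le\sqrt{\frac{2\ln(1/r)}M}.$$

*Proof.* Let $\lambda$ be the law of $o'$. Plant $o$ to obtain a tree $T$. The labels $Y_1,\dots,Y_M$ of the children of the marked node are independent with law $\lambda$. Let $J$ be uniform on $\{1,\dots,M\}$ and independent of everything else.

The pair $(Y_J,T)$ has the law obtained by drawing $o'$ from $\lambda$ and planting it. Hence, given $T\in S$, the law of $Y_J$ has density $\pi_{l+1}(S\mid\cdot)/r$ with respect to $\lambda$.

Given $T\in S$, the law of $(Y_1,\dots,Y_M)$ has density at most $1/r$ with respect to $\lambda^{\otimes M}$. Its relative entropy is therefore at most $\ln(1/r)$. By superadditivity and convexity, the conditional law of $Y_J$ has relative entropy at most $\ln(1/r)/M$ with respect to $\lambda$. Pinsker's inequality finishes the proof. □

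Consider the following experiment. Draw a uniform isometry $O\colon\mathbb R^k\to\mathbb R^d$. Given $O$, generate the trees $T_1,\dots,T_K$ independently, planting $O$ at the last level of each.

**Lemma 3.4.** *Suppose that each message $m_p$ is a Borel function of $T_{i(p)}$ and $(m_q)_{q\prec p}$, with values in a set of at most $A$ elements. Let $\eta\in(0,1/2]$ and*
$$M\ge2N\eta^{-4}\ln(2A/\eta).\tag{3.2}$$
*Let $\mathbb P$ be the law of $(O,m)$ in the experiment, where $m:=(m_p)_{p\in\mathcal E}$. Then there is another law $\mathbb Q$ of $(O,m)$ with the following properties.*

(i) *Under $\mathbb Q$, given $O|_{V_p}$ and $(m_q)_{q\preceq p}$, the isometry $O$ is a uniform extension of $O|_{V_p}$. This holds for every $p$.*

(ii) *$\mathbb P(B)\ge\mathbb Q(B)-3n\eta$ for every Borel set $B$.*

*Proof.* Fix a list of messages $m$, and let $p=p_l$ be the $l$th event of its owner. Let $S_p$ be the set of this user's trees that produce $m_{p_1},\dots,m_{p_l}$ when the earlier messages are read from $m$. This set depends only on $(m_q)_{q\preceq p}$. Let $S_{p_0}$ be the set of all of this user's trees, and define
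$$r_p^-:=\pi_l(S_{p_{l-1}}\mid O|_{W_l}),\qquad r_p:=\pi_l(S_p\mid O|_{W_l}),\qquad r_p^+:=\pi_{l+1}(S_p\mid O|_{W_{l+1}}).$$
Along the chain of each user,
$$r^-_{p_1}=1,\qquad r^-_{p_{l+1}}=r^+_{p_l}.\tag{3.3}$$

By induction along $\preceq$, the experiment produces $m$ if and only if each tree lies in the set $S_p$ of its owner's last event. The trees are independent given $O$, so
$$\mathbb P(m\mid O)=\prod_{i\in I}r^+_{\max\mathcal E_i}.\tag{3.4}$$

To define $\mathbb Q$, draw a uniform $O$, and then draw the messages in an order compatible with $\preceq$. As $m_p$ varies, the sets $S_p$ partition $S_{p_{l-1}}$. If $r_p^->0$, we may therefore give $m_p$ the conditional probability $r_p/r_p^-$. If $r_p^-=0$, we give $m_p$ a fixed value.

The rule for $m_p$ involves only $O|_{V_p}$ and $(m_q)_{q\prec p}$. Since $V_q\subset V_p$ for $q\preceq p$, the conditional law of $(m_q)_{q\preceq p}$ given $O$ depends only on $O|_{V_p}$. This proves (i).

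Put $\beta:=\eta/(2A)$. Call $(O,m)$ *bad* if, for some $p$, either
$$r_p<2\beta r_p^-\tag{3.5}$$
or
$$r_p\ge\beta^N\quad\text{and}\quad r_p^+<(1-\eta)r_p.\tag{3.6}$$
For each $p$, the $\mathbb Q$-probability of (3.5) is at most $2\beta A=\eta$. For (3.6), condition on $O|_{V_p}$ and $(m_q)_{q\preceq p}$. These determine $S_p$ and $r_p$, and (i) allows us to apply Lemma 3.3. By Markov's inequality and (3.2), the probability of (3.6) is at most
$$\frac1\eta\sqrt{\frac{2N\ln(1/\beta)}M}\le\eta.$$
The bad pairs thus have $\mathbb Q$-probability at most $2n\eta$.

Suppose that $(O,m)$ is not bad. If $r^-_{p_l}\ge\beta^{l-1}$, then $r_{p_l}\ge2\beta^l\ge\beta^N$, and so $r^+_{p_l}\ge(1-\eta)r_{p_l}\ge\beta^l$. By (3.3) and induction, all these numbers are positive, and $r_p^+\ge(1-\eta)r_p$ for every $p$. Equations (3.3) and (3.4) now give
$$\frac{\mathbb P(m\mid O)}{\mathbb Q(m\mid O)}=\prod_{p\in\mathcal E}\frac{r_p^+}{r_p}\ge1-n\eta.$$
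The isometry $O$ is uniform under both laws. Integrating over the pairs in $B$ that are not bad proves (ii). □

*Proof of Theorem 2.5.* Take a $(\delta/2)$-net of the unit sphere of $\mathbb R^d$ with at most $(5/\delta)^d$ points. Append to each message $m_p$ the first net point $u_p$ within $\delta/2$ of $z_p/\|z_p\|$, or a fixed net point if $z_p=0$. The enlarged messages take at most $A:=2^b(5/\delta)^d$ values.

Put $\eta:=\delta/(9n)$, and let $M$ be the least integer satisfying (3.2). Since $N\le n$, we have $\ln M=O(\ln(n(b+d)/\delta))$ with an absolute constant. Hence, if $c_0$ is large enough, (2.1) implies $d>k$ and
$$2nM^{2N}81^k\exp\Big(-\frac{(d-k)\delta^2}{32}\Big)\le\frac\delta3.\tag{3.7}$$

Run the experiment, and give user $i$ the data that Lemma 3.2 assigns to $T_i$. Taken alone, each $T_i$ is a free tree with at most $M^N$ leaves. Given the label of their last common ancestor, two leaves carry independent uniform extensions of it. By Proposition 6.2 and (3.7), all $K\le n$ trees are spread with probability at least $1-\delta/3$.

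Fix the seed, and let $B$ be the event that
$$\|(\mathrm{Id}-P_{V_p})O^Tu_p\|\le\delta/2\quad\text{for all }p.$$
Lemma 3.4 (i), Proposition 6.2 and (3.7) give $\mathbb Q(B)\ge1-\delta/3$. Lemma 3.4 (ii) then gives $\mathbb P(B)\ge1-2\delta/3$. On $B$, the inequalities of Theorem 2.5 (iv) hold.

Thus, for every seed, the trees are spread and $B$ occurs with probability at least $1-\delta$. By Fubini's theorem, there is a fixed choice of $O$ and spread trees, each having a leaf labelled $O$, for which $B$ has probability at least $1-\delta$ over the seed. Lemma 3.2 supplies (i)–(iii) for this choice. □

## 4. Application to network resource allocation problem

Theorem 2.5 reduces lower bounds for protocols to the construction of barriers. For upper bounds we use the following identity, valid when $z_i\in C_i$ for all $i$:
$$\operatorname{Err}(z)=\sup_{x\in C,\ \nu\text{ balanced}}\Delta(x,\nu),\qquad\Delta(x,\nu):=\frac1K\sum_i\big[f_i(z_i)-f_i(x)-\langle\nu_i,z_i\rangle\big].\tag{4.1}$$

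### 4.1. Proof of Theorem 2.7

(i) We read the coefficients from the dual of (2.3), a technique due to Drori and Taylor [9]. For real $h_{pq}$ and for $\theta_p\ge0$ with $\sum_{p\in\mathcal E_i}\theta_p=1/K$, put
$$\Phi:=-\sum_p\theta_p\langle y_p,x\rangle+\sum_p\sum_{q\preceq p}h_{pq}\langle\nu_{i(p)}-y_p,y_q\rangle.$$
Eliminate $\nu_K$ through $\sum_i\nu_i=0$. The dual program minimizes $a_1+a_2$ over $a_1,a_2\ge0$, $h$ and $\theta$, subject to the positive semidefiniteness of the quadratic form
$$a_1\|x\|^2+\frac{a_2}K\sum_i\|\nu_i\|^2-\Phi.\tag{4.2}$$

The dual is strictly feasible: take all $\theta_p>0$, $h_{pp}=1$, $h_{pq}=0$ for $q\ne p$, and $a_1,a_2$ large. Its value is therefore $e(\mathcal E)$, and the maximum in (2.3) is attained. Mixing a nearly optimal dual point with this one gives a strictly feasible point with $a_1+a_2\le e(\mathcal E)+\varepsilon/2$. It has $\theta_p>0$. It also has $h_{pp}>0$, since $h_{pp}$ is the coefficient of $\|y_p\|^2$ in (4.2).

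Run Step 1 of Algorithm 2.6 with
$$\alpha_p:=\frac{h_{pp}}{\theta_p},\qquad w_p:=-\frac1{\theta_p}\sum_{q\prec p}h_{pq}y_q,\qquad y_p:=\frac{w_p-x_p}{\alpha_p}.$$
By induction, $w_p$ is a fixed linear combination of $(x_q)_{q\prec p}$, which defines $\omega_{pq}$. Moreover,
$$\theta_px_p=-\sum_{q\preceq p}h_{pq}y_q.\tag{4.3}$$
The optimality of $x_p$ gives $f_{i(p)}(x_p)-f_{i(p)}(x)\le\langle y_p,x_p-x\rangle$ for $x\in C$. By convexity, (4.3) and (4.2),
$$\Delta(x,\nu)\le\sum_p\theta_p\big[\langle y_p,x_p-x\rangle-\langle\nu_{i(p)},x_p\rangle\big]=\Phi\le a_1+a_2.\tag{4.4}$$
Now (4.1) gives $\operatorname{Err}(z)\le e(\mathcal E)+\varepsilon/2$.

In $\mathbb R^d$, transmit each $x_p$ rounded to an $\eta$-net of the unit ball, and form $w_p$ from the rounded points. This takes $O(d\ln(3/\eta))$ bits per event. The vectors $y_p:=(w_p-x_p)/\alpha_p$ still satisfy the optimality inequality and are bounded independently of the data. Equation (4.3) holds up to $O(\eta)$, and hence so does (4.4), with constants independent of $d$. A small $\eta$ proves (i).

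(ii) Take a maximizer $(x,y,\nu)$ of (2.3) in some $\mathbb R^k$, and put
$$V_p:=\operatorname{span}\{y_q:q\preceq p\},\qquad\varphi_i(v):=\max_{p\in\mathcal E_i}\langle y_p,v\rangle.$$
The constraints say that $y_p=P_{V_p}\nu_{i(p)}$. Thus $\varphi_i$ is $\|\nu_i\|$-Lipschitz. For $p,p'\in\mathcal E_i$, we have $P_{V_p}y_{p'}=y_{\min\{p,p'\}}$, so $V_p$ is invariant for $\varphi_i$. It is then invariant for $e_\delta\varphi_i$ too, because $P_{V_p}$ is nonexpansive.

Let $f_i:=e_\delta\varphi_i+\frac\delta2\|\cdot\|^2\in\mathcal F(\delta,\delta+1/\delta)$, and let $C_i$ be the unit ball. Then $(V_p)$ is a barrier, and
$$\varphi_i-\tfrac\delta2\|\nu_i\|^2\le e_\delta\varphi_i\le\varphi_i.$$
Apply Theorem 2.5 with $R=1$. Part (i) gives the stated regularity. Part (ii) shows that $Ox$ is feasible and
$$\frac1K\sum_i\hat f_i(Ox)\le-e(\mathcal E)+\frac\delta2.$$

Suppose that the event in part (iv) occurs and that $\operatorname{Err}(z)<\infty$, so that $\|z_i\|\le1$. With $p=\max\mathcal E_i$, parts (iii) and (iv) give
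$$\hat f_i(z_i)\ge\langle y_p,O^Tz_i\rangle-\delta\|\nu_i\|-\tfrac\delta2\|\nu_i\|^2\ge\langle O\nu_i,z_i\rangle-2\delta\|\nu_i\|-\tfrac\delta2\|\nu_i\|^2.$$
The family $(O\nu_i)$ is balanced. Averaging and using (4.1), we find $\operatorname{Err}(z)\ge e(\mathcal E)-3\delta$. Take $\delta\le\varepsilon/3$ and use (2.2). □

### 4.2. One vector per user and round

Algorithm 2.6 may need to relay many vectors. We next compare arbitrary protocols with an algorithm that, like the one in [13], multicasts a single vector to the neighbors in each round.

Let $G$ be a connected graph on $I$ with diameter $D$. For edge weights $w_{ij}=w_{ji}\ge0$, let $|w|$ be their sum over the edges. Let $\lambda_2(w)$ be the second smallest eigenvalue of the weighted Laplacian. Define
$$\rho^2:=\min_w\frac{|w|}{K\lambda_2(w)},\qquad\sigma^2:=\max\{\operatorname{Var}(\phi):\phi\in\mathbb R^I,\ |\phi_i-\phi_j|\le1\text{ on edges}\}.$$
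The first extremal problem is studied in [12, 23], and $\sigma^2$ is the spread constant of [1]. The following algorithm is a weighted form of the Peaceman–Rachford method on graphs [22].

**Algorithm 4.1** (Multicast algorithm).

*Step 0.* Choose minimizing weights, scaled so that $|w|=1/(K\lambda_2(w))=\rho$. Put $\omega_{ij}:=w_{ij}/\sum_lw_{il}$ and $\alpha_i:=1/(K\sum_lw_{il})$. Let $x_0^i=y_0^i=y_{-1}^i=0$.

*Step 1.* In round $t=1,\dots,N$, user $i$ computes and multicasts
$$x_t^i:=\operatorname*{argmax}_{x\in C_i}\Big[\mathcal U_i(x)-\frac1{2\alpha_i}\|x-y_{t-1}^i\|^2\Big].$$
It then sets $y_t^i:=y_{t-2}^i+2\sum_j\omega_{ij}x_t^j-2x_{t-1}^i$.

*Step 2.* User $i$ returns $z_i:=\frac1N\sum_{t=1}^Nx_t^i$.

**Theorem 4.2.** *For Problem 2.2, Algorithm 4.1 satisfies $\operatorname{Err}(z)\le\rho/N$, whereas*
$$e(\mathcal E_N(G))\ge\frac\sigma{N+D-1}.$$
*Moreover, $\sigma\le\rho\le\sigma\sqrt{8\ln K}$. We have $\rho=\sigma$ on paths, Cartesian products of paths, and complete binary trees.*

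By Theorem 2.7, no protocol with subexponential messages improves the worst-case error of Algorithm 4.1, as $d\to\infty$, by more than the factor $(\rho/\sigma)(1+(D-1)/N)$. On the listed graphs this factor tends to $1$ as $N\to\infty$. They include the networks with three and seven users in [13].

*Proof.* For adjacent users, define $u_0^{ij}:=0$ and $u_t^{ij}:=2x_t^i-u_{t-1}^{ji}$. Induction gives $y_t^i=\sum_j\omega_{ij}u_t^{ji}$. Fix $x\in C$ and a balanced $\nu$. Choose vectors $\psi_i$ with $\sum_jw_{ij}(\psi_i-\psi_j)=\nu_i/K$. Summing over ordered pairs, put
$$E_t:=\sum_{i,j}w_{ij}\|u_t^{ji}-x-\psi_i+\psi_j\|^2.$$
Put $X:=x_t^i-x$ and $Y:=u_{t-1}^{ji}-x_t^i-\psi_i+\psi_j$. The term of $E_{t-1}$ containing $u_{t-1}^{ji}$ is $w_{ij}\|X+Y\|^2$. The term of $E_t$ containing $u_t^{ij}$ is $w_{ij}\|X-Y\|^2$. Hence
$$E_{t-1}-E_t=\frac4K\sum_i\Big\langle x_t^i-x,\frac{y_{t-1}^i-x_t^i}{\alpha_i}-\nu_i\Big\rangle\ge\frac4K\sum_i\big[f_i(x_t^i)-f_i(x)-\langle\nu_i,x_t^i\rangle\big].$$
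Summing over $t$ and using convexity,
$$4N\Delta(x,\nu)\le E_0=2\sum_{\text{edges}}w_{ij}\big(\|x\|^2+\|\psi_i-\psi_j\|^2\big)\le2|w|+\frac2{K\lambda_2(w)}=4\rho.$$
This proves the upper bound.

For the lower bound, take $\phi$ attaining $\sigma$, with mean zero, maximum $\phi^+$ and minimum $\phi^-$. Put $\ell:=N+D-1$. Work in $L^2(J_1)\oplus L^2(J_2)$, where $J_1$ and $J_2$ are the intervals of length $\ell$ starting at $1-\phi^+$ and $1+\phi^-$. For $1\le t\le N$, they contain $t-\phi_i$ and $t+\phi_i$, respectively. Define
$$x:=\frac{(1,1)}{\sqrt{2\ell}},\qquad\nu_i:=\frac{\phi_i\,(1,-1)}{\sigma\sqrt{2\ell}},\qquad y_{(i,t)}:=\frac{\phi_i\,(\mathbf 1_{(-\infty,t-\phi_i]},\,-\mathbf 1_{(-\infty,t+\phi_i]})}{\sigma\sqrt{2\ell}}.$$
Then $\|x\|=1$ and $\nu$ is balanced. If $(j,s)\preceq(i,t)$, then $s\pm\phi_j\le t\pm\phi_i$, so $y_{(j,s)}$ and $\nu_i-y_{(i,t)}$ have disjoint supports. These finitely many vectors are thus feasible in (2.3). Finally,
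$$\langle y_{(i,t)},x\rangle=\frac{\phi_i(\phi^++\phi^--2\phi_i)}{2\ell\sigma}$$
is independent of $t$, and its mean over $i$ is $-\sigma/\ell$.

It remains to compare $\rho$ and $\sigma$. The number $K\lambda_2(w)$ is the minimum of $\sum_{\text{edges}}w_{ij}\|v_i-v_j\|^2$ over vector families with $\operatorname{Var}(v)=1$. The minimax theorem, applied to $w$ and the Gram matrix of the centered family $v$, gives the known formula [12, 23]
$$\rho^2=\max\{\operatorname{Var}(v):v_i\in\mathbb R^K,\ \|v_i-v_j\|\le1\text{ on edges}\}.$$
In particular, $\sigma\le\rho$. Let $v$ be a maximizer and $\xi$ a standard Gaussian vector. On each edge, $\mathbb E\exp(\langle v_i-v_j,\xi\rangle^2/4)\le\sqrt2$, and there are at most $K^2/2$ edges. Jensen's inequality yields
$$\rho^2=\mathbb E\operatorname{Var}\big((\langle v_i,\xi\rangle)_i\big)\le\sigma^2\,\mathbb E\max_{\text{edges}}\langle v_i-v_j,\xi\rangle^2\le8\sigma^2\ln K.$$

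On a path, $\operatorname{Var}(v)=\frac1{2K^2}\sum_{i,j}\|v_i-v_j\|^2$ is maximized by the real family $v_i=i$. On a product of paths, the variance is at most the sum of the mean variances along the factors (the Efron–Stein inequality). The sum of the coordinates attains the resulting bound. On a complete binary tree, $\operatorname{Var}(v)$ is at most the mean squared depth. The depth, with opposite signs in the two halves of the tree, attains it. □

### 4.3. Private feasible sets and smooth strongly concave utilities

We finally transfer the chain instances of Nesterov [18], split among the users as in [3, 15, 20]. Let $I_1,I_2\subset I$ be disjoint and nonempty. Let $a$ be the greatest number of events in an increasing chain whose owners lie alternately in $I_1,I_2,I_1,\dots$.

**Theorem 4.3.** *Fix the schedule, $I_1$, $I_2$, $\kappa>1$ and $\varepsilon>0$. There is $c>0$ such that the following hold for all large $d$ and every protocol with $b\le e^{cd}$.*

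(i) *There are feasible sets satisfying* (A3) *for which, with zero utilities and with probability at least $1-\varepsilon$,*
$$\max_i\operatorname{dist}(z_p,C_i)\ge\frac1{2(a+1)}-\varepsilon\quad\text{for all }p.$$

(ii) *Suppose that $|I_1|=|I_2|=\vartheta K$. Put $s:=\sqrt{1+2\vartheta(\kappa-1)}$ and $\tau:=(s-1)/(s+1)$. There are unconstrained costs in $\mathcal F(1,\kappa)$, whose sum has a minimizer $x^*\ne0$, for which, with probability at least $1-\varepsilon$,*
$$\|z_p-x^*\|\ge(\tau^a-\varepsilon)\|x^*\|\quad\text{for all }p.$$

*Proof.* Define $a(p)\le a$ in the same way as $a$, using only events $q\preceq p$. For $k>a$, let $V_p\subset\mathbb R^k$ be spanned by the first $a(p)$ coordinate vectors. The number $a(p)$ is odd if $i(p)\in I_1$ and even if $i(p)\in I_2$, since otherwise $p$ could be appended to a longest chain.

For a constant $v_0$ and $v\in\mathbb R^k$, let $Q_1(v)$ and $Q_2(v)$ be the sums of $(v_t-v_{t-1})^2$ over odd and even $t\in\{1,\dots,k\}$, respectively. By the parity of $a(p)$, the space $V_p$ is invariant for $Q_j$ when $i(p)\in I_j$. Thus $(V_p)$ is a barrier for both instances below.

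(i) Take $k:=a+1$, $v_0:=k^{-1/2}$ and zero costs. Let $C_i$ be the unit ball, intersected with $\{Q_j=0\}$ if $i\in I_j$. These sets contain $(v_0,\dots,v_0)$. If $v\in V_p$, then $v_k=0$, so $Q_1(v)+Q_2(v)\ge1/k^2$. Since $\operatorname{dist}(v,C_i)^2\ge Q_j(v)/2$ for $i\in I_j$, some $C_i$ is at distance at least $1/(2k)$ from $v$.

Apply Theorem 2.5 with $\mu=0$, $L=\infty$ and $R=1$. The new costs vanish. If $\|z_p\|\le2$, parts (iii) and (iv) give $\max_i\operatorname{dist}(z_p,\hat C_i)\ge1/(2k)-3\delta$. If $\|z_p\|>2$, these distances exceed $1$.

(ii) Take $v_0:=1$. Put $g_i:=\frac{\kappa-1}4Q_j$ for $i\in I_j$ and $g_i:=0$ for the other users. Then $f_i:=g_i+\frac12\|\cdot\|^2\in\mathcal F(1,\kappa)$. The optimality equations of $F:=\frac1K\sum_if_i$ show that its minimizer is
$$v_t^*=\frac{\tau^t+\tau^{2k+1-t}}{1+\tau^{2k+1}}.$$
Put $R:=\|v^*\|$, and fix $k$ so large that $\operatorname{dist}(v^*,V_p)\ge(\tau^a-\varepsilon/2)R$ for all $p$.

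Apply Theorem 2.5. Let $x^*$ minimize $\hat F:=\frac1K\sum_i\hat f_i$, and put $\xi:=\|x^*-Ov^*\|$. Parts (ii) and (iii), the convexity of $g_i$, and the strong convexity of $F$ give
$$F(v^*)\ge\hat F(x^*)\ge F(v^*)+\tfrac12\xi^2-\delta R\big(\max_i\|\nabla g_i(v^*)\|+\kappa\xi\big).$$
Thus $\xi\to0$ as $\delta\to0$, uniformly in $d$ and the protocol.

If $\|z_p\|\le2R$, part (iv) gives $\|z_p-x^*\|\ge\operatorname{dist}(v^*,V_p)-2\delta R-\xi$. Otherwise $\|z_p-x^*\|\ge R-\xi$. Since $|\,\|x^*\|-R\,|\le\xi$, a small $\delta$ proves the claim. □

Here are three consequences for protocols with subexponential messages in large dimension.

- On any connected graph, choose two users at distance $D$. Then $a\le1+(N-1)/D$. For small $\varepsilon$, coming within $\varepsilon$ of all feasible sets takes $\Omega(D/\varepsilon)$ rounds.
- For two users, $a\le N$. The relative error $((\sqrt\kappa-1)/(\sqrt\kappa+1))^N$ therefore cannot be beaten. This removes the structural assumption from the $\Omega(\sqrt\kappa\ln(1/\varepsilon))$ bound in [3].
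- Let $K$ be divisible by $3$, and let $I_1,I_2$ be the first and last thirds of the users. Then $a\le1+3N/K$ on a path, and also on stars whose center cycles through the middle third. For $\kappa\ge2$ and small $\varepsilon$, relative error $\varepsilon$ takes $\Omega(K\sqrt\kappa\ln(1/\varepsilon))$ rounds. These are the communication bounds proved for span algorithms in [20] and [15].

## 5. Conclusion and future work

For convex problems on a fixed schedule, a finite-dimensional barrier for span algorithms confines every protocol with subexponential messages in high dimension. For Problem 2.2, users therefore lose nothing in the high-dimensional worst case by exchanging only resolvent points.

The theorems leave the following cases open.

- Our hard instances have long descriptions and are in general not quadratic. For a class with short descriptions, the critical message length is smaller and must be determined separately.
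- The schedule is fixed before the instance is chosen. A transfer theorem for schedules selected during the run would give lower bounds on the number of individual transmissions.
- Lemma 3.2 uses convexity. We do not know an analogue for stationary points of nonconcave utilities.

## 6. Appendix: mathematical preliminaries

### 6.1. Envelopes and invariant subspaces

Let $h$ be proper, lower semicontinuous and convex on a Euclidean space, and let $\gamma>0$. The Moreau envelope is
$$e_\gamma h(x):=\min_u\Big[h(u)+\frac1{2\gamma}\|u-x\|^2\Big].$$
Its unique minimizer is the resolvent $\operatorname{prox}_{\gamma h}(x)$. We use these facts from [7].

The resolvent is nonexpansive. The envelope is convex, has the $(1/\gamma)$-Lipschitz gradient $(\mathrm{Id}-\operatorname{prox}_{\gamma h})/\gamma$, and increases pointwise to $h$ as $\gamma\downarrow0$.

Conversely, let $g$ be convex with a $(1/\gamma)$-Lipschitz gradient. Then $g^*-\frac\gamma2\|\cdot\|^2$ is convex, and its conjugate $h$ satisfies $g=e_\gamma h$ [7, Theorem 18.15]. If $f\in\mathcal F(\mu,L)$ with $L<\infty$, this applies to $g=f-\frac\mu2\|\cdot\|^2$ with $\gamma=1/(L-\mu)$.

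**Proposition 6.1.** *A subspace $V$ is invariant for $h$ if and only if $\operatorname{prox}_{\gamma h}(V)\subset V$ for all $\gamma>0$. For indicator functions, this characterizes invariance for closed convex sets through metric projections.*

*Proof.* Let $V$ be invariant and $x\in V$. Replacing $u$ by $P_Vu$ increases neither term in the definition of $e_\gamma h(x)$, so the minimizer lies in $V$.

Conversely, suppose that the resolvents preserve $V$. Then $\nabla e_\gamma h(P_Vx)\in V$, and convexity gives $e_\gamma h(x)\ge e_\gamma h(P_Vx)$. Let $\gamma\downarrow0$. □

### 6.2. Random isometries

Let $W\subset W'\subset\mathbb R^k$ with $k<d$, and let $o\colon W\to\mathbb R^d$ be an isometry. A *uniform extension* of $o$ to $W'$ sends an orthonormal basis of $W'\cap W^\perp$ to a uniformly distributed orthonormal family in $o(W)^\perp$. Successive uniform extensions give a uniform extension. The case $W=\{0\}$ defines a uniform isometry.

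**Proposition 6.2.** *Let $O$ be a uniform extension of $o$ to $\mathbb R^k$. Let $Z\colon\mathbb R^{k'}\to\mathbb R^d$ be a fixed linear map with $k'\le k$ and $\|Z\|\le1$. Then, for $t>0$,*
$$\Pr\big(\|Z^TO(\mathrm{Id}-P_W)\|>t\big)\le2\cdot81^ke^{-(d-k)t^2/8}.$$

*Proof.* We may assume $W\ne\mathbb R^k$. Take $(1/4)$-nets of the unit spheres of $\mathbb R^{k'}$ and $W^\perp$, each with at most $9^k$ points. The norm is at most twice the maximum of $|\langle Zu,Ov\rangle|$ over pairs of net points. Each $Ov$ is uniform on the unit sphere of a space of dimension at least $d-k$. The spherical cap bound [5, Lemma 2.2] gives
$$\Pr(|\langle Zu,Ov\rangle|>t/2)\le2e^{-(d-k)t^2/8}.$$
Sum over the pairs. □

### 6.3. Relative entropy and duality

We use three properties of relative entropy [8]. It is convex. With respect to a product measure, it is at least the sum of the relative entropies of the marginals. A probability density $\varphi$ with relative entropy $D_0$ satisfies Pinsker's inequality $\mathbb E|\varphi-1|\le\sqrt{2D_0}$.

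If a semidefinite minimization program is strictly feasible and has finite value, then its dual has the same value and attains it [25].
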